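# Data-Efficient Reinforcement Learning with Fading Delayed Effects and Randomly Perturbed Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

An intervention such as insecticide spraying changes the rewards of later years, which makes learning a control plan harder than solving a bandit problem. We ask how much harder it is when these effects fade geometrically at a known rate $\rho<1$. There are $A$ actions and $H$ steps per trial, the dynamics are otherwise arbitrary, and the state may be hidden. The goal is the best action sequence, which is an optimal policy when transitions are deterministic.

With noisy rewards and long horizons, a loss of $\epsilon$ per step requires about $\epsilon^{-2-d}$ trials in the worst case, where $d=\log A/\log(1/\rho)$. We prove that this exponent drops to one when the cost of each action at each step is independently perturbed by any fixed amount. A polynomial-time method then has expected regret $O(H\log^7(HK))$ over $K$ trials. It therefore needs $\tilde O(1/\epsilon)$ trials, which up to logarithms is the number required with no delayed effects at all. With noise-free rewards, it finds the exactly optimal plan in $\exp(O(\sqrt{\log H}))$ trials with high probability, and this is tight up to the constant in the exponent. The constants depend on $A$, $\rho$ and the size of the perturbation, but not on the state space.

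## 1 Introduction

A malaria programme chooses a mix of bed nets and spraying every year, and it can afford very few trials of a multi-year plan. Bent et al. [2018] treated the choice as a stochastic multi-armed bandit. Zou et al. [2021] objected that a bandit ignores delayed effects such as insecticide resistance. They modelled the task as a deterministic Markov Decision Process (MDP) and planned in a Gaussian Process (GP) mean model with a variance bonus. Their method learned good plans within 20 trials. Their stated sample complexity, however, grows with a covering number of the state-action space and is thus exponential in its dimension.

This leaves a basic question: how many additional trials do delayed effects really cost? The worst-case answer is discouraging even when the effects fade. At accuracy $\epsilon$, the last $\log(1/\epsilon)/\log(1/\rho)$ actions matter, and an adversary can hide a reward behind any one of their $\epsilon^{-d}$ combinations. With 100 actions and $\rho=0.9$, the exponent $d$ exceeds 43.

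Such instances need a great many plans to be almost exactly tied, whereas real intervention costs vary irregularly from year to year. We therefore let an adversary choose the entire system and then perturb only the $AH$ action costs. There is no prior on the dynamics, and the perturbation does not alter any delayed effect. We analyse Context-Bonus Planning (CBP), which plans optimistically in a mean model built on recent actions.

| Trials needed | Worst-case costs | Perturbed costs |
|---|---|---|
| Noisy rewards, loss $\epsilon$ per step, long horizon | $\tilde\Omega(\epsilon^{-2-d})$ | $\tilde\Theta(\epsilon^{-1})$ |
| Noise-free rewards, exactly optimal plan | $\Omega(A^H)$ | $\exp(\Theta(\sqrt{\log H}))$ |

For fixed $A$, $\rho$ and perturbation size, our contributions are: **(1)** CBP has polylogarithmic expected regret per step on every system with geometrically fading memory. **(2)** Without noise, it identifies the optimal plan in a number of trials subpolynomial in the horizon. **(3)** Lower bounds show that both trial counts are essentially optimal, and that neither holds without the perturbation.

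## 2 Related Work

Delayed effects have been studied as bandits with bounded memory [Arora et al., 2012], as hidden linear systems [Mussi et al., 2023], and as partially observed problems with short memory [Efroni et al., 2022]. These results restrict the comparator, assume linearity, or pay exponentially in the memory length. Optimistic planning [Hren and Munos, 2008; Bubeck and Munos, 2010] and zooming [Kleinberg et al., 2008] are faster when few candidates are near-optimal, but leave that number as a parameter of the instance. Our bonus is of the zooming type, and our charging of regret follows the analysis of combinatorial semi-bandits [Kveton et al., 2015]. Averaging over random gaps gives polylogarithmic regret for finitely many arms [Lai, 1987]. Here there are $A^H$ arms, and the difficulty is to obtain a bound nearly linear in $H$.

A second line of work concerns data-efficient model-based learning. Its guarantees depend on a covering number [Grande et al., 2014; Ni et al., 2019] or on a GP information gain [Sukhija et al., 2025; Flynn et al., 2026]. They do not need fading memory, but they deteriorate with the state dimension. Duan and Wainwright [2024] obtain fast rates by assuming stability properties suited to continuous actions.

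Our viewpoint is smoothed analysis [Spielman and Teng, 2004], which Kannan et al. [2018] applied to linear contextual bandits. The perturbation model is that of Beier and Vöcking [2006], and Lemma 2 is a variant of the isolation lemma [Mulmuley et al., 1987; Röglin and Teng, 2009]. Forcing optimal paths to merge by a rare local event resembles the barriers used for Viterbi paths [Lember and Koloydenko, 2010]. Aldous et al. [2009] studied near-optimal solutions of one particular random dynamic program. The main new step here is Lemma 3, which shows that near-optimal plans merge quickly in every perturbed fading-memory system.

## 3 Proposed Method: CBP

### 3.1 Control with Fading Delayed Effects

**Action.** The action set $\mathcal A$ has $A\ge2$ elements, one of which is called $0$. A *plan* is a sequence $w\in\mathcal A^H$, and we set $w_t=0$ for $t\le0$. The *$j$-context* of $w$ at time $t$ is $(w_{t-j+1},\dots,w_t)$.

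**Reward.** The mean reward at time $t$ is a benefit minus a cost,
$$r_t(w)=f_t(w)-z_t(w_t).$$
Both terms are unknown, and units are chosen so that $r_t\in[0,1]$.

**Assumption 1 (fading memory).** The fixed function $f_t$ depends only on $w_1,\dots,w_t$. For a known $\rho\in(0,1)$ and every $j\ge1$, we have $|f_t(w)-f_t(w')|\le\rho^j$ whenever $w$ and $w'$ share their $j$-context at $t$.

**Assumption 2 (perturbed costs).** The costs $z_t(a)$ are independent, and each has a density bounded by $1/\sigma$, where $\sigma\in(0,1]$. They are drawn once and are the same in all trials.

For example, one may add independent uniform $[0,\sigma]$ variables to arbitrary nominal costs. Note that $r_t$ satisfies the inequality of Assumption 1 for all $j\ge0$.

In trial $k$ the learner plays a plan $w^k$ and observes $y_{k,t}=r_t(w^k)+\xi_{k,t}$ for every $t$. Given the costs, the earlier trials and $w^k$, each noise term satisfies $\mathbb E\,e^{\lambda\xi_{k,t}}\le e^{\lambda^2/2}$ for all real $\lambda$. The noise may be dependent within a trial.

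**State.** The learner need not observe a state. Consider a deterministic MDP with a fixed start on any metric space of diameter one. Assumption 1 holds if each action acts as a $\rho$-contraction and the benefit is a 1-Lipschitz function of the next state. The best plan is then an optimal policy. The assumption also holds for stochastic systems with benefits in $[0,1]$ whose transitions contract total variation by $\rho$. In that case the comparator is the best open-loop plan.

Let $R(w)=\sum_t r_t(w)$, and let $w^*$ maximize $R$. The *loss* of $w$ is $(R(w^*)-R(w))/H$, and
$$\mathrm{Reg}(K)=\sum_{k=1}^K\big(R(w^*)-R(w^k)\big).$$
Expectations are over the costs and the noise.

### 3.2 Model-based Policy Search

The method has parameters $n\ge4$ and $\beta\ge0$, and does not use $\sigma$. Put $\ell=\lceil5\log n/\log(1/\rho)\rceil$, so that $\rho^\ell\le n^{-5}$.

**World Model Learning.** For each context $u$ of length $1,\dots,\ell$ already played at time $t$, we store its count $N_t(u)$ and its average observed reward $\hat\mu_t(u)$.

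**Exploration with a Context Bonus.** Let $m_t(u,w)$ be the length of the longest common suffix of $u$ and the $\ell$-context of $w$ at $t$. The optimistic reward is
$$U_t(w)=\min\Big\{1,\ \min_u\Big[\hat\mu_t(u)+\sqrt{\beta/N_t(u)}+\rho^{m_t(u,w)}\Big]\Big\},$$
where $u$ ranges over the contexts stored at $t$.

**Planning.** Let $v_t(w)$ be the longest context of $w$ stored at $t$, possibly empty. Suffixes of stored contexts are stored, so $v_t(w)$ determines $U_t(w)$. Deleting the last action of a context stored at $t+1$ leaves one stored at $t$, or the empty word. Hence $v_{t+1}(w)$ is determined by $v_t(w)$ and $w_{t+1}$, as in the automaton of Aho and Corasick [1975]. There are at most $K\ell+1$ values of $v_t$. Dynamic programming therefore maximizes $\sum_tU_t$ exactly, in time polynomial in $H$, $K$, $A$ and $\ell$.

> **Algorithm 1: Context-Bonus Planning.** For $k=1,\dots,K$:
> 1. Compute a plan $w^k$ maximizing $\sum_tU_t(w)$.
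> 2. Play $w^k$ and observe its rewards.
> 3. For every $t$, update the counts and averages of its $\ell$ contexts.

### 3.3 Sample Complexity

Below, $C$ denotes constants depending only on $A$ and $\rho$, while $C_\sigma$ and $O_\sigma(\cdot)$ may also depend on $\sigma$. Both theorems are under Assumptions 1 and 2.

**Theorem 1 (noisy rewards).** *Run CBP with $n=4HK$ and $\beta=2\log(4n^3A^\ell)$. Then*

*(a) $\mathbb E\,\mathrm{Reg}(K)\le C_\sigma H\log^7n$;*

*(b) $\mathbb E\,\mathrm{Reg}(K)\le CH\sqrt K\,(\sigma^{-1}\log n)^C$.*

*By (a), a plan drawn uniformly from $w^1,\dots,w^K$ has expected loss at most $\epsilon\in(0,1)$ once $K\ge C_\sigma\epsilon^{-1}\log^7(2H/\epsilon)$.*

Our constant in (a) is not polynomial in $1/\sigma$. Part (b) has polynomial dependence on $1/\sigma$ and a slower rate in $K$.

**Theorem 2 (noise-free rewards).** *There is $n_0=n_0(A,\rho,\sigma)$ with the following property. Suppose $\xi\equiv0$, and run CBP with $\beta=0$ and any $n\ge\max(H,n_0)$ for $K\ge\exp(C\sqrt{\log n})$ trials. At each time, output the action played most often. With probability at least $1-1/n$, this plan is exactly $w^*$.*

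**Proof of Theorems 1 and 2.** We first show that the played plans are nearly optimal on every interval where the model is accurate. We then show that such plans have few contexts and soon merge with $w^*$. This lets us charge each departure from $w^*$ to a nearby model error.

Write $\Lambda=1/(1-\rho)$. Intervals are subsets of $\{1,\dots,H\}$, and $I^{+b}$ denotes $I$ extended by $b$ steps to the right, truncated at $H$. The plan $w[I\leftarrow w']$ equals $w'$ on $I$ and $w$ elsewhere. The *local gap* is
$$g_I(w)=\max_{w'}R(w[I\leftarrow w'])-R(w).$$
It increases with $I$, vanishes at $w^*$, and depends only on the costs at times in $I$.

**Optimism.** Let $\mathcal E$ be the event that the average noise in every $\hat\mu_t(u)$ is always at most $\sqrt{\beta/N_t(u)}$ in absolute value. In Theorem 2 it is certain. In Theorem 1, the martingale Chernoff bound gives failure probability at most $2e^{-\beta/2}$ for each time, context and count. There are at most $2HKA^\ell$ such triples, so $\Pr(\mathcal E^c)\le n^{-2}$. All statements about CBP below are on $\mathcal E$.

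Every sample in $\hat\mu_t(u)$ has mean within $\rho^{m_t(u,w)}$ of $r_t(w)$. Thus the error $\omega_t(w)=U_t(w)-r_t(w)$ lies in $[0,1]$. If the $j$-context of $w$ is stored with count $N$, then
$$\omega_t(w)\le2\rho^j+2\sqrt{\beta/N}.$$
Write $\omega_{k,t}$ for the error of $w^k$ at time $t$ when that plan is chosen. For $\delta\in[n^{-4},1]$, put
$$j(\delta)=\Big\lceil\frac{\log(4/\delta)}{\log(1/\rho)}\Big\rceil\le\ell,\qquad T(\delta)=1+\frac{16\beta}{\delta^2}.$$
It follows that
$$\text{each $j(\delta)$-context at $t$ is played with $\omega_{k,t}>\delta$ in at most $T(\delta)$ trials.}\tag{1}$$
Summing over all contexts and using $\beta\le C\ell$,
$$\#\{k:\omega_{k,t}>\delta\}\le A^{j(\delta)}T(\delta)\le C\ell\,\delta^{-d-2}.\tag{2}$$

If $w$ and $w'$ share their $j$-context at $t$, the definition of $U_t$ gives $|U_t(w)-U_t(w')|\le\rho^j$. Their errors then differ by at most $2\rho^j$.

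Now let $w'$ equal $w^k$ outside $I$. Since $w^k$ maximizes $\sum_t U_t$,
$$R(w')-R(w^k)\le\sum_t\big(\omega_t(w^k)-\omega_t(w')\big).$$
Terms before $I$ vanish, terms in $I^{+b}$ are at most $\omega_{k,t}$, and the term $i$ steps after $I$ is at most $2\rho^i$. Hence, for every $b\ge0$,
$$g_I(w^k)\le\sum_{t\in I^{+b}}\omega_{k,t}+2\Lambda\rho^{b+1}.\tag{3}$$

**Structure of Near-optimal Plans.** The next three lemmas do not involve the learner. Times outside $\{1,\dots,H\}$ count as agreements between plans.

**Lemma 1 (exchange).** *If $w$ and $w'$ agree on the $b\ge0$ times on each side of an interval $I$, then*
$$\big|R(w[I\leftarrow w'])+R(w'[I\leftarrow w])-R(w)-R(w')\big|\le4\Lambda\rho^b.$$
*If they also agree on $I$, then $|g_I(w)-g_I(w')|\le4\Lambda\rho^b$.*

*Proof.* Rewards before $I$ cancel. At the $i$-th time of $I^{+b}$, the plan $w[I\leftarrow w']$ shares its $(b+i)$-context with $w'$. At the $i$-th time after $I^{+b}$, it shares its $(b+i)$-context with $w$. The symmetric statements hold for $w'[I\leftarrow w]$. Four geometric series give the first bound. For the second, apply the first to $w$ and $w'[I\leftarrow v]$, and maximize over $v$. ∎

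**Lemma 2 (few contexts).** *Fix a nonempty set $\mathcal W$ of plans, a set $M$ of at most $j$ times, and $\eta>0$. Let $X$ count the distinct restrictions to $M$ of plans in $\mathcal W$ whose return is within $\eta$ of $\max_{\mathcal W}R$. With $x=2Aj\eta/\sigma$,*
$$\mathbb EX\le e^x,\qquad\Pr(X>1)\le x,\qquad\Pr\big(X>(eAj/i)^i\big)\le x^i\quad(1\le i\le Aj).$$

*Proof.* Encode a restriction as the set $\{(t,w_t):t\in M\}\subseteq M\times\mathcal A$. A family of sets *shatters* $S$ if every subset of $S$ is the intersection of $S$ with a member. Any family of $X$ sets shatters at least $X$ sets, counting the empty set [Pajor, 1985].

Fix $S\subseteq M\times\mathcal A$ with $|S|=i$, and condition on the costs outside $S$. Let $F_\emptyset$ be the best return of a plan in $\mathcal W$ that uses no pair in $S$. For $p\in S$, write $F_p-z_p$ for the best return of a plan in $\mathcal W$ whose only pair in $S$ is $p$. If any of these classes is empty, $S$ cannot be shattered. Otherwise $F_\emptyset$ and all $F_p$ are fixed by the conditioning.

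If the near-optimal restrictions shatter $S$, then $|F_p-z_p-F_\emptyset|\le\eta$ for every $p\in S$. By independence, this has probability at most $(2\eta/\sigma)^i$. The expected number of shattered sets of size $i$ is therefore at most $x^i/i!$.

Summing over $i$ gives the first claim. If no set of size $i$ is shattered, then $X\le\sum_{m<i}\binom{Aj}{m}$. This sum equals one for $i=1$ and is always at most $(eAj/i)^i$, which gives the other two claims. ∎

Lemma 2 does not exclude two unrelated plans that remain nearly tied for a very long time. To rule this out, put $\eta_b=\sigma/(16Ab)$ for $b\ge1$. Call an interval $I$ a *$b$-funnel* if any two plans with $g_I\le\eta_b$ agree on some $b$ consecutive times of $I$. An interval containing a $b$-funnel is itself one, and these events are independent for disjoint intervals.

**Lemma 3 (merging).** *There is an integer $C_*=C_*(A,\rho,\sigma)$ such that, for every $b\ge1$, each interval of length $C_*b$ is a $b$-funnel with probability at least $3/4$.*

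*Proof.* Let $D(b)$ be the least length that guarantees probability $3/4$, uniformly over horizons, instances and positions. We first show that $D(b)$ is finite, and then improve the bound recursively.

*Finiteness.* Let $m=\lceil4(1+4\Lambda)/\sigma\rceil$ and $|I|=(2m+1)b$. Let $\mathcal W$ be the set of plans equal to $0$ outside $I$. Let $q_t(a)$ be a median of $z_t(a)$, and let $w^0$ be a best plan in $\mathcal W$ when all costs equal their medians. This plan is not random.

By the density bound, with probability at least $4^{-A|I|}$ we have, for every $t\in I$,
$$z_t(w^0_t)\le q_t(w^0_t)-\sigma/4,\qquad z_t(a)\ge q_t(a)\quad\text{for all }a\ne w^0_t.$$
On this event, a plan in $\mathcal W$ differing from $w^0$ in $i$ places has return at most $R(w^0)-i\sigma/4$.

Suppose $g_I(w)\le\eta_b\le1$. Resetting $w$ to $0$ outside $I$ leaves a local gap of at most $1+4\Lambda$, by Lemma 1 with no agreement required on either side. So $w$ differs from $w^0$ in at most $m$ places of $I$. Two such plans differ in at most $2m$ places of $I$, and hence agree on one of its $2m+1$ blocks of length $b$.

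Thus $I$ is a $b$-funnel with probability at least $4^{-A|I|}$. Taking enough disjoint copies shows that $D(b)<\infty$.

*Recursion.* Let $b'$ be the least positive integer with $4\Lambda\rho^{b'}\le\eta_b$. It grows logarithmically in $b$, so $b'\le b/20$ for all $b$ above some $b_0(A,\rho,\sigma)$. For such $b$, let $I$ consist of consecutive intervals $I_-,M,I_+$ of lengths $D(b'),b,D(b')$. Let $\mathcal W$ again be the plans equal to $0$ outside $I$, and now let $w^0$ maximize the actual return $R$ on $\mathcal W$. Then $g_I(w^0)=0$.

Each of the following events fails with probability at most $1/4$:

- $I_-$ is a $b'$-funnel;
- $I_+$ is a $b'$-funnel;
- every plan in $\mathcal W$ within $2\eta_b$ of $R(w^0)$ equals $w^0$ on $M$.

The third bound is Lemma 2 with $x=1/4$.

Suppose all three events hold and $g_I(w)\le\eta_b$. Since $\eta_b\le\eta_{b'}$, the plans $w$ and $w^0$ agree on a run of length $b'$ in each of $I_-$ and $I_+$. Let $J\supseteq M$ be the interval between these runs. By Lemma 1,
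$$R(w^0)-R(w^0[J\leftarrow w])\le R(w[J\leftarrow w^0])-R(w)+4\Lambda\rho^{b'}\le2\eta_b.$$
As $w^0[J\leftarrow w]\in\mathcal W$, we conclude that $w=w^0$ on $M$.

So $I$ is a $b$-funnel with probability at least $1/4$. Five disjoint copies raise this above $3/4$, giving
$$D(b)\le10D(b')+5b.$$
Choose $C_*\ge10$ with $D(b)\le C_*b$ for all $b\le b_0$. For larger $b$, induction gives $D(b)\le C_*b/2+5b\le C_*b$. ∎

**Accuracy.** We next replace the factor $\delta^{-d}$ in (2) by a power of $\log(1/\delta)$.

**Lemma 4.** *For every $t$ and $\delta\in[n^{-4},1]$,*
$$\mathbb E\big[\mathbf 1_{\mathcal E}\,\#\{k:\omega_{k,t}>\delta\}\big]\le C\,(j(\delta)/\sigma)^C\,\ell\,\delta^{-2}\le C_\sigma\ell\,\delta^{-7/3}.$$

*Proof.* Let $j=j(\delta)$ and $I=(t-j,t]\cap[1,H]$. Let $b$ be the least positive integer with $\rho^b\le\sigma/j$, and put $\delta_1=\sigma/(j(j+b))$. Each of $j+b$, $1/\delta_1$ and $A^b$ is at most $C(j/\sigma)^C$. If $\delta\ge\delta_1$, the first inequality follows from (2), so assume $\delta<\delta_1$.

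By (2), at most $C(j+b)\ell\delta_1^{-d-2}$ trials have an error above $\delta_1$ somewhere in $I^{+b}$. This is within the claimed bound. In every other trial, (3) gives $g_I(w^k)\le(1+2\Lambda)\sigma/j$.

Reset such a plan to $0$ at all times more than $b$ away from $I$. By Lemma 1, its local gap is then at most $7\Lambda\sigma/j$. There are at most $A^{2b}$ choices for its entries outside $I$. Apply Lemma 2 to each choice, with $M=I$ and $x=14A\Lambda$. The expected number of possible $j$-contexts at $t$ is at most $CA^{2b}$, and by (1) each contributes at most $T(\delta)\le C\ell\delta^{-2}$ trials.

This proves the first inequality. The second holds because $j(\delta)\le C\log(4/\delta)$. ∎

Theorem 1(b) follows. By optimism, the regret of trial $k$ is at most $\sum_t\omega_{k,t}$. For each $t$,
$$\sum_k\omega_{k,t}\le\sqrt K+\int_{K^{-1/2}}^1\#\{k:\omega_{k,t}>\delta\}\,d\delta,$$
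and we apply the first inequality of Lemma 4 with $j(\delta)\le\ell$. The event $\mathcal E^c$ contributes at most $HKn^{-2}\le1$.

**Learning Complexity.** Put
$$L=C_*\ell\lceil3\log_4n\rceil=O_\sigma(\ell^2),\qquad\delta_0=\frac{\eta_\ell}{4L},$$
so that $1/\delta_0=O_\sigma(\ell^3)$. We may assume that $n$ exceeds any given constant $n_0(A,\rho,\sigma)$. This is a hypothesis of Theorem 2, and Theorem 1(a) is trivial for bounded $n$. In particular, assume $\delta_0\ge n^{-4}$, $4\Lambda n^{-5}\le\eta_\ell$ and $n\ge6\Lambda$.

By Lemma 3, independence and a union bound, every interval of length $L$ is an $\ell$-funnel except with probability $Hn^{-3}\le n^{-2}$. We restrict to this event, at a cost of at most $1$ in expected regret.

Fix a trial $k$. Group the times at which $w^k$ and $w^*$ differ, starting a new group after every run of at least $\ell$ agreements. An *excursion* $E$ is the smallest interval containing a group. Write $E^+=E^{+(\ell-1)}$. The sets $E^+$ are disjoint. At each time in $E^+$, the $\ell$-context of $w^k$ differs from that of $w^*$ and equals that of $w^*[E\leftarrow w^k]$.

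Let $G(E)=R(w^*)-R(w^*[E\leftarrow w^k])$. Lemma 1 and (3) give
$$G(E)\le g_E(w^k)+4\Lambda n^{-5}\le\sum_{t\in E^+}\omega_{k,t}+6\Lambda n^{-5}.\tag{4}$$
Replace the excursions of $w^k$ by $w^*$ one at a time. By Lemma 1, each replacement gains at most $G(E)+4\Lambda n^{-5}$. Therefore
$$R(w^*)-R(w^k)\le\sum_E\sum_{t\in E^+}\omega_{k,t}+10\Lambda Hn^{-5}.\tag{5}$$

Call a time *rough* in trial $k$ if $\omega_{k,t}>\delta_0$. Call an excursion *fine* if $|E|<L$ and $E^+$ has no rough time, and *coarse* otherwise.

*Coarse excursions.* We claim that
$$\text{if $E$ is coarse, every time in $E^+$ is within $2L$ of a rough time.}\tag{6}$$
This is immediate if $|E|<L$. Otherwise, each time of $E^+$ lies in $I^{+(\ell-1)}$ for some interval $I\subseteq E$ of length $L$. This interval is an $\ell$-funnel, $g_I(w^*)=0$, and $w^k$ has no $\ell$ consecutive agreements with $w^*$ in $I$. Hence $g_I(w^k)>\eta_\ell$. By (3), the at most $2L$ errors on $I^{+(\ell-1)}$ sum to more than $\eta_\ell/2$. One of them exceeds $\delta_0$, which proves (6).

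By (6), coarse excursions contribute at most $6L\sum_t\omega_{k,t}\mathbf 1\{\omega_{k,t}>\delta_0\}$ to (5). Apply Lemma 4 at the scales $\delta_0,2\delta_0,4\delta_0,\dots$. The expected contribution over all trials is
$$O_\sigma\big(HL\,\ell\,\delta_0^{-4/3}\big)=O_\sigma(H\ell^7).$$

*Fine excursions.* Choose $t\in E^+$ with the largest error. Excursions with $\omega_{k,t}\le n^{-4}$ contribute at most $HKn^{-4}$ in total. For each remaining one, $\omega_{k,t}\in(\delta,2\delta]$ for one of $O(\ell)$ scales $\delta=2^in^{-4}<\delta_0$ with $i\ge0$. Charge the excursion to $(t,\delta)$. It contributes at most $4L\delta$ to (5), and (4) gives
$$G(E)\le5L\delta.\tag{7}$$

The $\ell$-context played at $t$ thus differs from that of $w^*$ and belongs to a plan within $5L\delta$ of optimal. Apply Lemma 2 to the set of all plans, with $x=10A\ell L\delta/\sigma<1$. The expected number of such contexts is at most $e^x-1\le2x$. By (1), each is charged at most $T(\delta)$ times. The expected charge to $(t,\delta)$ is therefore at most
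$$2x\cdot T(\delta)\cdot4L\delta=O_\sigma(\ell^2L^2)=O_\sigma(\ell^6).$$
Summing over $H$ times and $O(\ell)$ scales proves Theorem 1(a).

**Exact Identification.** Now let $\beta=0$, so that $T(\delta)=1$. Apply Lemma 2 to all plans and all $H$ times. Except with probability $n^{-2}$, no plan other than $w^*$ is within $5Ln^{-4}$ of optimal. By (4), every fine excursion then has an error above $n^{-4}$, and so is charged to some pair $(t,\delta)$.

Let $j=j(\delta)$, and let $X_{t,\delta}$ count the $j$-contexts at $t$ of plans within $5L\delta$ of optimal. By (1) and (7), the pair $(t,\delta)$ is charged at most $X_{t,\delta}$ times. There are two cases.

- If $j\le4\sqrt\ell$, then $X_{t,\delta}\le A^{4\sqrt\ell}$.
- If $j>4\sqrt\ell$, use $\delta\le4\rho^{j-1}$. The parameter of Lemma 2 satisfies $x\le C_\sigma\ell^3\rho^j\le\rho^{j/2}$ for large $n$. Take $i=\lceil2\ell/j\rceil\le3\ell/j\le j$. Except with probability $x^i\le n^{-5}$,
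$$\log X_{t,\delta}\le\frac{3\ell}{j}\log\frac{eAj^2}{\ell}\le C\sqrt\ell.$$
The last step uses that $y^{-1}\log(eAy^2)$ is bounded for $y=j/\sqrt\ell\ge4$.

A union bound makes all these estimates, and the funnel event, hold with probability at least $1-1/n$.

Fix a time $s$. If $w^k_s\ne w^*_s$, then trial $k$ has a rough time or a charged time within $2L$ of $s$. By (2), the first alternative occurs in $O_\sigma(L\ell\delta_0^{-d-2})$ trials. The second occurs in at most $CL\ell\,e^{C\sqrt\ell}$ trials. For $n\ge n_0$, the total is at most $\exp(C\sqrt{\log n})$, however many trials are run. After more than twice this many trials, the majority action at every time $s$ is $w^*_s$. This proves Theorem 2. ∎

## 4 Comparison with Lower Bounds

The following bounds apply to every learner that runs $K\ge1$ trials and outputs a plan. All instances satisfy Assumption 1. They can be realized as deterministic MDPs whose state lists the time and the recent actions, so observing the state would not help.

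**Theorem 3.** *Let $\sigma\le1/2$, and let $c>0$ be small enough in terms of $A$, $\rho$ and $\sigma$.*

*(i) With uniform $[0,\sigma]$ costs, independent standard Gaussian noise and no delayed effects, the expected loss is at least $c/K$.*

*(ii) With zero costs, the same noise and $H\ge C\log(2K)$, some instance forces an expected loss of at least $cK^{-1/(2+d)}/\log(2K)$. With zero costs and no noise, some instance limits the probability of outputting $w^*$ to $(K+1)A^{-H}$.*

*(iii) With uniform $[0,\sigma]$ costs, no noise, $H$ large and $K\le\exp(c\sqrt{\log H})$, some instance makes the probability of outputting $w^*$ less than $1/2$.*

*Proof.* (i) Take $f\equiv1$, fix $t$, and put $\theta=\sigma/(4\sqrt K)$. The gap between the two smallest costs at $t$ exceeds $x$ with probability $(1-x/\sigma)^A$. It thus lies in $[\theta,2\theta]$ with probability $\Omega(\theta)$.

On this event, swap those two costs. The swap preserves their joint law, and the resulting observation laws have KL divergence at most $2K\theta^2\le1/8$. By Pinsker's inequality, the learner's action at $t$ is wrong with probability at least $3/8$, averaged over the two cost vectors. The expected loss at every $t$ is therefore $\Omega(\theta^2)$.

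(ii) Divide the horizon into $\lfloor H/j\rfloor$ blocks of length $j$, and give each block an independent uniform hidden word in $\mathcal A^j$. At the last time of a block, the benefit is $\rho^j$ if its actions spell the hidden word. All other benefits are zero. This satisfies Assumption 1.

Fix a block and the other hidden words. In the system with this block's benefit removed, let $N_u$ be the expected number of plays of $u$ in the block, and let $p_u$ be the probability of outputting $u$ there. By Pinsker's inequality, the success probability when $u$ is hidden is at most $p_u+\frac12\rho^j\sqrt{N_u}$. Its average over $u$ is at most
$$A^{-j}+\tfrac12\rho^j\sqrt{KA^{-j}}.$$
Take the least $j$ with $4K\le A^j\rho^{-2j}=\rho^{-(2+d)j}$. The success probability is then at most $3/4$, so the expected loss is at least $\rho^j/(8j)$ when $H\ge j$. This is the first claim.

Without noise, each trial tests one word per block. A given hidden word is therefore output with probability at most $(K+1)A^{-j}$. Taking $j=H$ gives the second claim.

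(iii) Use the same blocks, adding $\sigma$ to every benefit so that $r_t\in[0,1]$ for large $j$. Call a block *flat* if all its costs are at most $\sigma\rho^j/(2j)$. Blocks are flat independently, each with probability $(\rho^j/(2j))^{Aj}\ge e^{-Cj^2}$. For $j=\lfloor c'\sqrt{\log H}\rfloor$ with $c'$ small, this is at least $H^{-1/2}$. Some block is then flat with probability $1-o(1)$.

In a flat block, $w^*$ must spell the hidden word. That word is independent of the costs, so the success probability is at most $(K+1)A^{-j}+o(1)$. This is below $1/2$ for small $c$ and large $H$. ∎

## 5 Conclusion and Future Work

When delayed effects fade geometrically and action costs are independently perturbed, the best action sequence can be learned at the rate of a memoryless bandit, up to logarithmic factors. The dimension of the state plays no role, and the decay rate and number of actions enter Theorem 1(a) only through its constant.

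That constant is large, so the results describe scaling and do not certify a budget of 20 trials for a five-year programme. It remains open whether the constant can be made polynomial in $1/\sigma$ and what the correct logarithmic power is. Feedback policies in stochastic systems, and irreversible effects such as permanent resistance, also lie outside the present analysis.
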